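# The Optimal Rate of Decentralized Straight-Ray Tomography with Image-Sized Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Song and Ye proposed a decentralized method for travel-time tomography in which each node broadcasts one image per round, and described $O(1/k^2)$ as the optimal rate in $k$ rounds. We determine what this communication budget allows for straight-ray least-squares tomography in three dimensions. Suppose there are $n$ voxels, numbers have $O(b)$ bits with $b$ at least logarithmic in the problem size, messages have $nb$ bits, and local computation is free. On any known network with $m$ nodes and diameter $D$, a deterministic algorithm reaches relative error $k^{-\Omega(k/D)}$ once $k\ge C(D+\log^4 m)$, whatever the condition number. Conversely, suppose that a node may serve a cluster of stations, the regularization parameter is at most 1, and $n$ exceeds a fixed power of $kb$. Then on every network, every randomized algorithm with arbitrary message contents has worst-case relative error at least $(kb)^{-O(1+k/D)}$. Under these conditions, and for $b$ at most polynomial in $k$, the optimal rate is therefore $k^{-\Theta(k/D)}$.**

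***Keywords*—Decentralized Computing, Seismic Tomography, Communication Complexity, Spectral Sparsification, Lower Bounds**

## I. Introduction

Travel-time tomography recovers the slowness of rock from the times that seismic waves take to reach stations on the surface. In the in-situ setting of Zhao, Song and Ye [1], the sensor network computes the image itself, because its links are too slow to deliver all the measurements to one place. In their method, FDGD, each node broadcasts one image-sized vector per round. They state an $O(1/k^2)$ rate and call it optimal because it matches the oracle lower bound for smooth convex minimization.

That lower bound does not take account of a special feature of tomography. A row of the data matrix has many nonzero entries, but for a straight ray it is determined by two points. A message that holds one image can therefore hold a comparable number of rows. We ask how fast a network can converge if it keeps the budget of one image per round but may spend it in any way.

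The model is as follows. The region is a box of at most $n$ unit voxels. A *record* $\rho$ consists of a source in the box, a station at a different point on the top face, and a travel-time residual $\tau_\rho$. The vector $a_\rho$ lists the lengths of the segment from source to station inside each voxel, with any fixed convention on shared faces. The network is connected and undirected, with $m\ge2$ nodes and diameter $D$. Each station belongs to one node. A node may serve any number of stations, as the clusters do in the Mount St. Helens experiment of [1]. Node $i$ holds the list $\mathcal R_i$ of its stations' records, in which repetitions are allowed. The nodes seek the slowness perturbation that solves

$$\min_x\Big\{F(x):=\sum_{i=1}^mF_i(x)\Big\},\qquad F_i(x)=\frac12\sum_{\rho\in\mathcal R_i}(a_\rho^Tx-\tau_\rho)^2+\frac\lambda m\|x\|^2. \tag{1}$$

This is the regularized least-squares model of [1]. Its minimum $F^*$ satisfies $0\le F^*\le F(0)$.

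There are at most $2^b$ records. Each coordinate and each time is a fraction whose numerator and denominator are at most $2^b$ in absolute value. In each of $k$ rounds, every node broadcasts one message of $nb$ bits to its neighbors. Each node then outputs an image. The network, the box and $\lambda\ge0$ are known to all nodes, and local computation is unrestricted. We assume throughout that

$$b\ge20\log_2(mnk). \tag{2}$$

We prove two results, in which $c,C>0$ are absolute constants.

1. If $k\ge C(D+\log^4m)$, a deterministic algorithm gives all nodes the same image $x$, with $F(x)-F^*\le k^{-ck/D}F^*$ (Theorem 1). No strong convexity is needed.
2. If $n\ge(kb)^C$ and $\lambda\le1$, then for every network and every randomized algorithm there is an instance on which, with probability at least $3/4$, some node has $F(x)-F^*>(kb)^{-C(1+k/D)}F(0)$ (Theorem 2).

When both results apply and $b\le k^{O(1)}$, they agree up to the constant in the exponent. The rate $1/k^2$ can thus be improved to the superlinear rate $k^{-\Theta(k/D)}$, and no further.

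Section II reviews earlier work. Section III gives the algorithm and its analysis. Section IV proves the lower bound, which is the main technical contribution. Section V states the limits of the results.

## II. Related Work

Accelerated decentralized methods for smooth convex objectives include [2]–[4], and rates of order $1/k^2$ with network-dependent constants are now established. The multi-round lower bounds in [3], [5], [6] confine the iterates to spans generated by prescribed operations. The recent bound of [7] covers randomized algorithms, but counts matrix-vector queries. None of these bounds applies to a node that sends a description of some of its rows. Work specific to imaging has studied gossip and partitioning schemes [8], quantized ADMM [9], and a separate communication tree for each image coefficient [10].

For general least squares in $n$ unknowns, Vempala, Wang and Woodruff [11] showed that $\Omega(n^2b)$ bits must be communicated. The closest algorithmic work is by Ghadiri et al. [12]. They combine row sampling with a preconditioned iteration that transmits only a window of digits. Their high-accuracy bound is for the coordinator model, and it contains a term of order $n^2b$ and the logarithm of the condition number. Liu et al. [13] use a sparsifier as a preconditioner to solve diagonally dominant systems in a stream.

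Our algorithm follows the same plan. It uses the sparsifiers of Batson, Spielman and Srivastava [14], merge-and-reduce [15], and preconditioning by a sketch [16]. What we add is the use of short ray descriptions, a pipelined schedule for arbitrary networks, and a scaling that removes the condition number from the message length.

On the side of lower bounds, Forster et al. [17] prove a round bound for distributed Laplacian systems that does not grow with the required accuracy. Our argument follows the round-by-round pattern of pointer chasing [18], which Guruswami and Onak [19] extended to superlinear communication. Here the pointer is a real vector, and the main step shows that a partly revealed Gaussian matrix nearly preserves its entropy. The reduction from a network to two players is in the style of [20]. Representing signs by two copies of each variable is Gremban's device [21]. We know of no earlier matching bounds on error against rounds for ray data.

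*Remark 1.* We use the rate stated in [1] only as a benchmark, because the consensus claim (18) of that paper fails. Take two nodes with $F_{1,2}(x)=\frac12(x\mp1)^2$. Run FDGD with $L=1$, $\mathbf W=\frac12\mathbf 1\mathbf 1^T$, $\theta_k=2/(k+2)$ and $\mathbf x_0=0$. The outputs have the form $(\alpha_k,-\alpha_k)$, and updates (6)–(9) of [1] give

$$\alpha_{k+1}=1-\frac{k\alpha_k+\sum_{t=1}^k\alpha_t}{2k+4}.$$

If $\alpha_k\to0$, the right side would tend to 1. So the disagreement does not tend to zero.

## III. Algorithm Design

**Notation.** Norms are Euclidean or spectral, $\preceq$ is the semidefinite order, and logarithms are natural unless a base is shown. Constants in $O(\cdot)$ are absolute. For a record put $\hat a_\rho=(a_\rho,\tau_\rho)$. For a set $S$ of nodes, $\mathbf G_S$ is the sum of $\hat a_\rho\hat a_\rho^T$ over the records held in $S$. Repeated records count as different records. The parameters are

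$$P=\lfloor\log_2m\rfloor+1,\qquad q=\lceil k^{1/8}\rceil,\qquad\delta=1/q,\qquad\eta=\delta/(8P).$$

### A. Proposed Algorithms and Interpretation

We use the following published result.

**Fact 1** ([14]). *For any finite family of vectors $u_\rho\in\mathbb R^d$ and any $\eta\in(0,1]$, there are weights $s_\rho\ge0$, of which $O(d/\eta^2)$ are nonzero, such that*
$$\sum u_\rho u_\rho^T\preceq\sum s_\rho u_\rho u_\rho^T\preceq(1+\eta)\sum u_\rho u_\rho^T.$$

A *summary* of $S$ is a sublist of the records held in $S$, with multipliers $\mu_\rho>0$. Its matrix is $\widetilde{\mathbf G}=\sum\mu_\rho\hat a_\rho\hat a_\rho^T$. To *compress* a summary, apply Fact 1 to the vectors $\sqrt{\mu_\rho}\,\hat a_\rho$, discard the records with $s_\rho=0$, and round each new multiplier $s_\rho\mu_\rho$ up to a multiple of $\eta$.

Fix a rooted breadth-first spanning tree. Its depth is at most $D$.

> **Algorithm 1** Ray summarization
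>
> 1. Each node gives its records multiplier 1, compresses them, and stores the result.
> 2. Perform $P$ sweeps from the leaves to the root. In a sweep, each non-root node counts its stored summary, if any, together with those arriving from its children.
>    - If there is exactly one, the node passes it unchanged to its parent and stores nothing.
>    - If there are two or more, the node compresses their union, stores the result, and sends nothing.
>
>    In each sweep the root compresses the union of its own summary and those it receives.
> 3. The root broadcasts its summary down the tree.

The final summary defines
$$\widetilde F(x)=\tfrac12\sum\mu_\rho(a_\rho^Tx-\tau_\rho)^2+\lambda\|x\|^2 .$$
Let $\widetilde{\mathbf H}$ be its Hessian and $x_0$ its minimizer of least norm, and put $\phi=(2\widetilde F(x_0))^{1/2}$. By a common rule, all nodes choose a matrix $\mathbf U$ whose columns span the range of $\widetilde{\mathbf H}$ and satisfy $\mathbf U^T\widetilde{\mathbf H}\mathbf U=\mathbf I$.

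> **Algorithm 2** Refinement with short integers
>
> If $\phi=0$, output $x_0$. Otherwise set $f_i(z)=F_i(x_0+\phi\mathbf Uz)/\phi^2$, $z_0=0$ and $g_{i,-1}=0$.
>
> **for** $t=0,\dots,T-1$ **do**
> 1. Node $i$ rounds each entry of $\nabla f_i(z_t)$ to the nearest multiple of $h_t=\delta^{t+1}/(mn)$, obtaining $g_{i,t}$.
> 2. The vectors $(g_{i,t}-g_{i,t-1})/h_t$ are summed up the tree, and the sum is broadcast.
> 3. Every node recovers $\sum_ig_{i,t}$ and sets $z_{t+1}=z_t-\sum_ig_{i,t}$.
>
> **Output** $x_0+\phi\mathbf Uz_T$.

A larger round budget buys a more accurate summary, and that summary improves every later iteration. This is the source of the superlinear rate. The vectors in step 2 are integral because $h_{t-1}=qh_t$. Sending differences keeps them short, even though the local gradients need not vanish at the solution.

### B. Convergence Analysis

**Lemma 1.** *Algorithm 1 can be run in $O(D+q^2P^3)$ rounds. With $\mathbf H=\nabla^2F$, its output satisfies*
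$$F\le\widetilde F\le(1+\delta)F,\qquad\mathbf H\preceq\widetilde{\mathbf H}\preceq(1+\delta)\mathbf H. \tag{3}$$

*Proof.* The sets represented by the summaries always partition the nodes. Each summary stored outside the root after a sweep was formed from at least two summaries stored there before it. Their number therefore at least halves, and after $P$ sweeps the root's summary represents all nodes.

Say that a summary of $S$ has *level* $\ell$ if $\mathbf G_S\preceq\widetilde{\mathbf G}\preceq(1+2\eta)^\ell\mathbf G_S$. A union of level-$\ell$ summaries of disjoint sets has level $\ell$. Rounding the multipliers adds at most $\eta\mathbf G_S$, and
$$(1+\eta)(1+2\eta)^\ell+\eta\le(1+2\eta)^{\ell+1}.$$
So compression raises the level by at most one. The final level is at most $P+1\le 2P$, and $(1+2\eta)^{2P}\le e^{\delta/2}\le1+\delta$. Evaluating the quadratic forms at $(x,-1)$ and $(x,0)$ gives (3).

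Next we bound the length of a summary. Every ray has length at least $2^{-2b}$, so $\|\hat a_\rho\|^2\ge2^{-4b}/n$. Also $\mu_\rho\|\hat a_\rho\|^2\le2\operatorname{tr}\mathbf G_S\le2^{O(b)}$. Hence the integer $\mu_\rho/\eta$ has $O(b)$ bits, as does the record itself. A compressed summary therefore fits in $\nu=O(\eta^{-2})$ messages.

The pattern of forwarding and merging depends only on the tree, so it can be scheduled in advance. A node at depth $h$ that transmits in sweep $j$ sends piece $l\in\{1,\dots,\nu\}$ in round
$$D-h+(j-1)\nu+l .$$
A piece that it forwards arrived one round earlier. A summary that it stored in the preceding sweep is already complete. The sweeps thus take at most $D+P\nu$ rounds, and the pipelined broadcast takes at most $D+\nu$. ∎

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Assume (2) and $k\ge C(D+\log^4m)$. For a suitable $T$, Algorithms 1 and 2 finish within $k$ rounds on every instance of (1), and all nodes output the same $x$, with*
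$$F(x)-F^*\le k^{-ck/D}F^*.$$

*Proof.* By (3), $\phi^2\le2(1+\delta)F^*$. If $\phi=0$, then $F(x_0)=0$ and we are done.

Otherwise let $f=\sum f_i$. The function $F$ is constant along $\ker\mathbf H=\ker\widetilde{\mathbf H}$, so $\min f=F^*/\phi^2$. By (3),
$$(1+\delta)^{-1}\mathbf I\preceq\nabla^2f\preceq\mathbf I,\qquad f(0)\le\tfrac12 .$$
Let $z^*$ minimize $f$, and put $e_t=\|z_t-z^*\|$. Since $f\ge0$, we have $e_0\le2$. The total rounding error in iteration $t$ is at most $m\sqrt n\,h_t\le\delta^{t+1}$. Since $\|\mathbf I-\nabla^2f\|\le\delta$, it follows that $e_{t+1}\le\delta e_t+\delta^{t+1}$. By induction,
$$e_t\le(t+2)\delta^t. \tag{4}$$

Each $f_i$ is nonnegative and has $0\preceq\nabla^2f_i\preceq\mathbf I$. Hence $\|\nabla f_i(0)\|^2\le2f_i(0)\le1$. For $t\ge1$, (4) gives
$$\|\nabla f_i(z_t)-\nabla f_i(z_{t-1})\|\le2(t+2)\delta^{t-1}.$$
The integers in step 2, and all their partial sums, are therefore $O(kq^2m^2n)$ in absolute value. By (2) they have $O(b)$ bits, so an iteration takes $O(D)$ rounds.

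For large $C$, Lemma 1 shows that Algorithm 1 uses at most $k/2$ rounds. The remaining rounds allow $T\ge\max\{1,c'k/D\}$ iterations, for an absolute $c'>0$. We may also assume $q\ge18$. Then
$$F(x)-F^*\le\tfrac12\phi^2e_T^2\le2(T+2)^2q^{-2T}F^*\le q^{-T}F^*\le k^{-T/8}F^*.\qquad∎$$

## IV. Lower Bound

We first show that two players with too few exchanges cannot approximate an alternating product of random matrices applied to a vector. We then build a seismic survey whose least-squares image contains that product.

### A. Products of Random Matrices

Split $\mathbb R^N$ into $B$ blocks of length $w$, so that $N=Bw$. A *random block matrix* is block diagonal, with independent $\mathcal N(0,1/w)$ entries in its diagonal blocks.

Write $h$ for differential entropy and $h_*=\frac12\log(2\pi e)$. For a random vector $v$ with $\mathbb E\|v\|^2=N$, define its *deficiency* given $Z$ by
$$\Delta(v\mid Z)=h_*-h(v\mid Z)/N .$$
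Then $N\Delta(v\mid Z)$ is the average relative entropy of the conditional law of $v$ with respect to $\mathcal N(0,\mathbf I)$.

**Lemma 2.** *Let $\mathbf M$ be a random block matrix, and let $v$ be conditionally independent of $\mathbf M$ given $Z$. Suppose that $\mathbb E\|v\|^2=\mathbb E\|\mathbf Mv\|^2=N$ and $\Delta(v\mid Z)<\infty$. Let $1\le t\le w/4$ be an integer, and suppose the mutual information satisfies $I(\mathbf M;Z)\le\kappa Nt$. Then*
$$\Delta(\mathbf Mv\mid v,Z)\le\frac{\Delta(v\mid Z)+(t/w)\log(50w)}{1-2t/w}+\sqrt\kappa+\kappa .$$

*Proof.* Given $Z$, draw $t$ independent copies $v^1,\dots,v^t$ of $v$, independently of $\mathbf M$. Let $\mathbf V$ have these columns. Since $v$ has a conditional density, each $w\times t$ block $\mathbf V_\beta$ has full column rank almost surely. Write $\mathbf V_\beta=\mathbf O_\beta\mathbf R_\beta$ for its QR factorization. The $i$-th diagonal entry $\varrho_{\beta,i}$ of $\mathbf R_\beta$ is the distance from $v^i_\beta$ to the span of $v_\beta^1,\dots,v_\beta^{i-1}$. Put
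$$\mathbf Y_\beta=\sqrt w\,\mathbf M_\beta\mathbf O_\beta,\qquad\Lambda_i=\frac1B\sum_\beta\mathbb E\log\frac{\varrho_{\beta,i}}{\sqrt w}.$$
We have $\mathbf M_\beta\mathbf V_\beta=\mathbf Y_\beta\mathbf R_\beta/\sqrt w$. Subadditivity of entropy and a change of variables in each row give
$$t\,h(\mathbf Mv\mid v,Z)\ge h(\mathbf{MV}\mid\mathbf V,Z)=h(\mathbf Y\mid\mathbf V,Z)+N\sum_{i=1}^t\Lambda_i. \tag{5}$$
The terms on the right are bounded above because second moments are finite. We now bound them below.

For fixed $\mathbf V$, the array $\mathbf Y$ is standard Gaussian if $\mathbf M$ has its unconditioned law. Given $(\mathbf V,Z)$, the law of $\mathbf M$ is its law given $Z$. By data processing, the conditional law of $\mathbf Y$ has average relative entropy at most $\kappa Nt$ with respect to the standard Gaussian. Put $u=\mathbb E\|\mathbf Y\|_F^2/(Nt)$. Together with the Gaussian maximum-entropy bound, this gives
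$$h_*+\frac{u-1}2-\kappa\le\frac{h(\mathbf Y\mid\mathbf V,Z)}{Nt}\le h_*+\frac12\log u .$$
For $u<1$ we have $u-1-\log u\ge(1-u)^2/2$. Hence $1-u\le2\sqrt\kappa$ in all cases, and
$$h(\mathbf Y\mid\mathbf V,Z)\ge Nt\,(h_*-\sqrt\kappa-\kappa). \tag{6}$$

To bound $\Lambda_i$, condition on $Z,v^1,\dots,v^{i-1}$. Write $v_\beta^i=(\xi,y)$ in orthonormal coordinates for the span of the earlier vectors and its complement. Then $\xi\in\mathbb R^{i-1}$ and $y\in\mathbb R^{2a+2}$, where $2a=w-i-1$, and $\|y\|=\varrho_{\beta,i}$. Consider the probability density
$$\psi(\xi,y)=\frac{e^{-\|\xi\|^2/(2w)}}{(2\pi w)^{(i-1)/2}}\cdot\frac{\Gamma(a+1)\,e^{-\|y\|^2/w}}{w\,\pi^{a+1}\|y\|^{2a}} .$$
Under its second factor, $y$ has a uniform direction and $\|y\|^2$ is exponential with mean $w$. Using $\Gamma(a+1)\ge(a/e)^a$ and $a\log\frac w{2a}\le\frac{i+1}2\le t$, we obtain
$$-\log\psi(\xi,y)\le t\log(2\pi ew)+\frac{\|v_\beta^i\|^2}w+wh_*+2a\log\frac{\varrho_{\beta,i}}{\sqrt w}.$$
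Entropy is at most cross-entropy against the product of these densities over the blocks. The conditional entropy of $v^i$ equals $h(v\mid Z)$. Summing over blocks, taking expectations and dividing by $N$ therefore gives
$$-\Delta(v\mid Z)\le\frac{t\log(2\pi ew)+1}w+\frac{2a}w\Lambda_i .$$
Since $2a\ge w-2t$ and $2\pi e^2<50$,
$$-\Lambda_i\le\frac{\Delta(v\mid Z)+(t/w)\log(50w)}{1-2t/w}. \tag{7}$$
Substituting (6) and (7) into (5) proves the lemma. ∎

Now let $\mathbf M_1,\dots,\mathbf M_r$ be independent random block matrices. Alice holds those with odd index and Bob those with even index. Put $v_0=\mathbf 1$ and $v_j=\mathbf M_jv_{j-1}$, so that $\mathbb E\|v_j\|^2=N$. In a *phase*, the players simultaneously send each other a message of prescribed length.

**Lemma 3.** *There is an absolute $c_0>0$ with the following property. Let $w>1$ be a fourth power. Consider a deterministic protocol with $r-1$ phases and at most $J$ bits in total, where*
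$$r\left(\frac{\log w}{w^{1/4}}+\sqrt{\frac J{Nw^{3/4}}}\right)\le c_0. \tag{8}$$
*Any estimate $\hat v$ made by the player who does not hold $\mathbf M_r$ satisfies $\Pr[\|\hat v-v_r\|\le\sqrt N/4]\le1/8$.*

*Proof.* For small $c_0$, condition (8) forces $w$ to be large. Let $Z_j$ consist of $v_1,\dots,v_{j-1}$ and the messages of the first $j-1$ phases. Put $d_j=\Delta(v_j\mid Z_j)$. Since $v_1$ is standard Gaussian, $d_1=0$.

Each vector and each message is a function of one player's input and of earlier items. Revealing such an item preserves the conditional independence of the two inputs. We use this at each conditioning below.

Let $j<r$, and suppose by symmetry that Alice holds $\mathbf M_j$. Let $Z'$ be $Z_j$ together with Bob's message in phase $j$. Then:

- Given $Z_j$, that message is independent of $v_j$. Hence $\Delta(v_j\mid Z')=d_j$.
- Given $Z'$, the vector $v_j$ is independent of $\mathbf M_{j+1}$.
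- $I(\mathbf M_{j+1};Z')\le J$, because $\mathbf M_{j+1}$ is independent of $(v_1,\dots,v_{j-1})$ and the rest of $Z'$ has at most $J$ bits.
- Given $(Z',v_j)$, Alice's message in phase $j$ is independent of $v_{j+1}$. Hence $d_{j+1}=\Delta(\mathbf M_{j+1}v_j\mid v_j,Z')$.

Apply Lemma 2 with $t=w^{3/4}$. By (8), $d_{j+1}\le d_j+O(c_0/r)$ as long as $d_j\le1$. So $d_r\le1/10$ for small $c_0$.

Let $X$ be the input of the player who does not hold $\mathbf M_r$. Then $\Delta(v_r\mid Z_r,X)=d_r$, and $\hat v$ is a function of $(Z_r,X)$. A ball of radius $\sqrt N/4$ has volume at most $(2\pi e/16)^{N/2}$. Its standard Gaussian measure is therefore at most $(e/16)^{N/2}\le e^{-0.88N}$. Data processing applied to the indicator of success gives
$$0.88N\cdot\Pr[\text{success}]\le N/10+\log2 .$$
Since $N\ge w$ is large, the claim follows. ∎

### B. Synthetic Data (3D Model)

Rays have nonnegative entries and cross many voxels, whereas we need signed couplings between chosen pairs of voxels. We obtain signs from an exact mirror symmetry. We suppress the other voxels with pairs of collinear rays.

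Let $p\ge6r$ be an integer, and set
$$w=p^2,\qquad\theta=p^{-8},\qquad Q=p^{16}.$$
Voxel $(i,j,d)$ is $[i,i+1]\times[j,j+1]\times[d-1,d]$, where the last coordinate is depth and
$$0\le i<2p(2r+1),\qquad0\le j<2pB,\qquad1\le d\le8p .$$
The box has $32(2r+1)p^3B$ voxels. Cut it along the first axis into *zones* $\ell=0,\dots,2r$, and along the second axis into $B$ *strips*, all of width $2p$.

A voxel is *active* if $i$ is even and it lies in the bottom layer of an even zone or the top layer of an odd zone. Each zone has $2w$ active voxels in each strip. Reflecting each strip in its middle plane pairs these voxels. Label them $(\ell,u,\sigma)$, where $u\in\{1,\dots,N\}$ names the pair, $\sigma=\pm1$ names the side, and the block containing $u$ is the strip.

Let $\mathbf E_{2j}=\mathbf I$, and let $\mathbf E_{2j-1}$ be $\mathbf M_j$ with its entries clipped to $[-2,2]$. There are three kinds of records.

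**Calibration rays.** For each inactive voxel $(i,j,d)$, choose a station at the center of the top of a column. Use column $(i,j)$ if its top voxel is inactive, and column $(i+1,j)$ otherwise. Draw the line from the station to the center of the voxel's lower face. Place sources on this line at depths $d$ and $d-1$, omitting the second if $d=1$. Each ray has time 0 and is repeated $p^{32}Q$ times.

These rays stay in one zone and have zero length in every active voxel. For the slanted rays this holds because $d\ge2$, so the horizontal movement per unit depth is at most $1/2$. For the same reason, the segment between the two sources lies in the chosen voxel, and its length is at least 1.

Let $\mathbf K_0$ be the sum of $a_\rho a_\rho^T$ over these rays, without the factor $p^{32}Q$. It is block diagonal by zones and vanishes on active coordinates. Write $x_{\rm in}$ for the inactive part of $x$. The inequality $\alpha^2+\beta^2\ge(\alpha-\beta)^2/2$ gives
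$$x^T\mathbf K_0x\ge\tfrac12\|x_{\rm in}\|^2. \tag{9}$$

**Anchor rays.** For each active voxel $(\ell,u,\sigma)$, take the vertical ray from the center of its lower face to the surface. Its time is $\sigma$ if $\ell=0$, and 0 otherwise. It is repeated $Q$ times. It has length 1 in that voxel and meets no other active voxel.

**Link rays.** Let $1\le\ell\le2r$, let $u,u'$ lie in the same block, and let $\sigma,\sigma'=\pm1$. One of the voxels $(\ell,u,\sigma)$ and $(\ell-1,u',\sigma')$ is in the bottom layer and the other is in the top layer. Join the center of the lower face of the bottom one to the center of the upper face of the top one.

Each horizontal coordinate changes by less than $1/2$ per unit depth. So the ray meets exactly these two active voxels, with the same length $s\in[1,\sqrt2]$ in each. It has time 0 and is repeated $\lfloor Q\omega/s^2\rfloor$ times, where
$$\omega=\theta\left(1-\tfrac12\sigma\sigma'\,\mathbf E_\ell(u,u')\right)\in[0,2\theta]. \tag{10}$$

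Give the stations of zone $2j-1$ to the holder of $\mathbf M_j$, and give all other stations to Alice. Each player's records then depend only on that player's matrices.

Call the matrices *regular* if every column of every product $\mathbf M_j\mathbf M_{j-1}\cdots\mathbf M_i$, with $i\le j$, has norm at most 2. For a vector supported in one block, a fresh random block matrix multiplies the squared norm by a $\chi_w^2/w$ variable. By the Chernoff bound, this variable exceeds $1+1/r$ with probability at most $e^{-w/(8r^2)}$. Since $(1+1/r)^r<4$,
$$\Pr[\text{not regular}]\le Nr^2e^{-w/(8r^2)}. \tag{11}$$
For regular matrices no clipping occurs. Each of the products above is block diagonal, so its norm is at most $2\sqrt w=2p$.

**Lemma 4.** *Let $p\ge6r$ exceed a sufficiently large absolute constant, let $\lambda\in[0,1]$, and let the matrices be regular. If*
$$F(x)-F^*\le\frac{\theta^{4r}}{100}F(0), \tag{12}$$
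*then the vector $\hat v=\theta^{-2r}\big(x_{(2r,u,+1)}\big)_u$ satisfies $\|\hat v-v_r\|\le\sqrt N/4$.*

*Proof.* Write $\mathbf K=\nabla^2F/Q=p^{32}\mathbf K_0+\mathbf K_1$, where $\mathbf K_1$ comes from the anchors, the links and the regularizer.

*Strong convexity.* The anchor rays measure $x_{\rm act}+\mathbf Ax_{\rm in}$, where $x_{\rm act}$ is the active part of $x$. Here $\|\mathbf A\|^2\le8p$, because the anchors use distinct columns of the box. By (9),
$$\|x\|^2\le2\|x_{\rm act}+\mathbf Ax_{\rm in}\|^2+(16p+1)\|x_{\rm in}\|^2\le2x^T\mathbf Kx .$$
So the minimizer $x^*$ is unique. Since $F(0)=QN$, condition (12) implies
$$\|x-x^*\|\le\theta^{2r}\sqrt N/5. \tag{13}$$

*Symmetry and scaling.* Reflecting all strips and negating the image leaves $F$ unchanged. Hence $x^*$ is odd under the reflection. Let $\mathbf S$ multiply the coordinates in zone $\ell$ by $\theta^{-\ell}$, and put $\bar x=\mathbf Sx^*$. Then $\bar x_{(\ell,u,\sigma)}=\sigma y_\ell(u)$ for some $y=(y_0,\dots,y_{2r})$.

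The normal equations are $\mathbf Kx^*=g$, where $g$ is supported in zone 0 and $\|g\|^2=16pN$. Since $\mathbf S$ commutes with $\mathbf K_0$,
$$p^{32}\mathbf K_0\bar x+\mathbf S\mathbf K_1\mathbf S^{-1}\bar x=g. \tag{14}$$
Each voxel meets $O(w^2)$ distinct anchor and link rays. Each such ray has length $O(p)$ and is repeated at most $Q$ times. So the symmetric nonnegative matrix $\mathbf K_1$ has row sums $O(p^5)$. It couples only equal or adjacent zones, and therefore
$$\|\mathbf S\mathbf K_1\mathbf S^{-1}\|=O(p^5/\theta)=O(p^{13}).$$

*Inactive rows.* By (9) and (14),
$$\tfrac12p^{32}\|\bar x_{\rm in}\|\le4\sqrt{pN}+O(p^{13})(\|\bar x_{\rm in}\|+\|y\|).$$
Hence $\|\bar x_{\rm in}\|=O(p^{-19})(\sqrt N+\|y\|)$. The contribution of $\bar x_{\rm in}$ to the active rows of (14) thus has norm $O(p^{-6})(\sqrt N+\|y\|)$.

*Active rows.* On active coordinates, a link has weight $s^2\lfloor Q\omega/s^2\rfloor/Q$, which is within $2/Q$ of $\omega$. Each active voxel lies on at most $4w$ distinct links. Replacing these weights by $\omega$ therefore changes the scaled active matrix by $O(w/(Q\theta))=O(p^{-6})$ in norm.

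For the weights (10), we use the identity
$$\sum_{\sigma'=\pm1}\theta\left(1-\tfrac12\sigma'E\right)(\alpha+\sigma'\beta)=2\theta\alpha-\theta E\beta .$$
It shows that the active part of the rows $(\ell,\cdot,+1)$ on the left of (14) is
$$(1+2\theta w\,n_\ell+2\lambda/Q)\,y_\ell-\mathbf E_\ell y_{\ell-1}-\theta^2\mathbf E_{\ell+1}^Ty_{\ell+1}.$$
Here $n_\ell\le2$ is the number of adjacent zones, and terms with indices out of range are omitted. The corresponding part of $g$ is $\mathbf 1$ for $\ell=0$ and zero otherwise.

Define $(\mathbf Ty)_0=0$ and $(\mathbf Ty)_\ell=\mathbf E_\ell y_{\ell-1}$. Since $\theta w=p^{-6}$ and $\|\mathbf E_\ell\|\le2p$, the preceding estimates give
$$\|(\mathbf I-\mathbf T)y-(\mathbf 1,0,\dots,0)\|=O(p^{-6})(\sqrt N+\|y\|). \tag{15}$$

*Solving the chain.* We have $\mathbf T^{2r+1}=0$, and regularity gives $\|\mathbf T^j\|\le2p$ for all $j$. Hence $\|(\mathbf I-\mathbf T)^{-1}\|\le2p(2r+1)\le p^2$. The vector $y^\circ=(\mathbf I-\mathbf T)^{-1}(\mathbf 1,0,\dots,0)$ has $y^\circ_{2r}=v_r$ and $\|y^\circ\|\le p^2\sqrt N$. By (15),
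$$\|y-y^\circ\|=O(p^{-4})\big(p^2\sqrt N+\|y-y^\circ\|\big).$$
So $\|y_{2r}-v_r\|=O(p^{-2})\sqrt N\le\sqrt N/20$. By (13), $\|\hat v-y_{2r}\|\le\sqrt N/5$. Adding the two bounds proves the lemma. ∎

### C. The Optimal Rate

**Theorem 2.** *There is an absolute constant $C$ with the following property. Assume (2), $n\ge(kb)^C$ and $\lambda\in[0,1]$. For every connected network of diameter $D\ge1$ and every randomized $k$-round algorithm, there is an instance of (1), with the stations divided between two nodes, on which with probability at least $3/4$ some node outputs an $x$ satisfying*
$$F(x)-F^*>(kb)^{-C(1+k/D)}F(0).$$

*Proof.* For a large absolute integer $C_0$, set
$$r=\lfloor k/D\rfloor+1\le2k,\qquad p=(C_0kb)^8,\qquad B=\left\lfloor\frac n{32(2r+1)p^3}\right\rfloor .$$
For large $C$ we have $B\ge1$. The survey of Section IV-B has at most $n$ voxels and at most $3np^{48}\le3n^{17}\le2^b$ records. Its coordinates have numerators and denominators at most $n^2$. It is therefore an admissible instance.

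Give Alice's and Bob's records to two nodes at distance $D$. The other nodes hold no records. Fix the random coins of the algorithm.

By induction on time, the state of a node at distance $h\ge1$ from Bob's node after round $j$ is determined by Alice's input and the broadcasts of Bob's node up to round $j-h+1$. In particular, the broadcast of Alice's node in round $j$ requires Bob's broadcasts only up to round $j-D$. The same holds with the players exchanged.

The players can therefore exchange their nodes' broadcasts for $D$ consecutive rounds in a single phase. After $r-1$ phases they know these broadcasts up to round $D\lfloor k/D\rfloor\ge k-D+1$. Each player can then compute the output of their own node. The protocol uses at most $J=2knb$ bits.

Since $n\le64(2r+1)pN\le320kpN$,
$$\frac{r^2J}{Nw^{3/4}}\le\frac{2560\,k^4b}{\sqrt p}\le\frac{2560}{C_0^4}.$$
Also $w=(C_0kb)^{16}$ is a fourth power, and $N\le2^b$. For large $C_0$, condition (8) holds and the bound (11) is at most $1/8$.

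By Lemmas 3 and 4, the node whose player does not hold $\mathbf M_r$ achieves (12) with probability at most $1/4$ over the matrices. This holds for every choice of coins. By averaging, some fixed instance has success probability at most $1/4$ over the coins. Finally, $\theta^{4r}/100=p^{-32r}/100\ge(kb)^{-C(1+k/D)}$ for large $C$. ∎

Let $\varepsilon_k$ be the infimum of those $\varepsilon$ for which some $k$-round algorithm achieves $F(x)-F^*\le\varepsilon F(0)$ at all nodes, with probability at least $1/2$, on every instance. Since $F^*\le F(0)$, Theorems 1 and 2 combine as follows.

**Corollary 1.** *Fix $\gamma>0$ and $\lambda\in[0,1]$. Assume (2), $b\le k^\gamma$, $n\ge(kb)^C$ and $k\ge C(D+\log^4m)$. Then on every connected network,*
$$k^{-2C(1+\gamma)k/D}\le\varepsilon_k\le k^{-ck/D}.$$
*The same bounds hold if the error is measured relative to $F^*$ instead of $F(0)$.*

For any fixed network these conditions can be met for all large $k$, for example with $b=k$ and $n=\lceil k^{2C}\rceil$.

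*Remark 2.* Clusters are used so that Theorem 2 holds on every network. For hard networks with at most one station per node, attach each station as a leaf to the node that owned it. The players can simulate their own leaves, so the proof is unchanged. The diameter grows by at most 2.

The construction also limits the streaming solvers mentioned in Section II.

**Corollary 2.** *There is an absolute $C$ with the following property. Let $n\ge2$, $b\ge20\log_2n$ and $n\ge(kb)^C$. Let $\mathbf K=\mathbf I+\mathbf L$, where $\mathbf L$ is the Laplacian of a graph on $n$ vertices with $O(\log n)$-bit weights, and let $g$ be known. Suppose a randomized algorithm makes $k$ passes over the edges with $nb$ bits of memory. Suppose that on every input, with probability at least $1/2$, its final state determines an $x$ with*
$$\|x-\mathbf K^{-1}g\|_{\mathbf K}\le\varepsilon\|\mathbf K^{-1}g\|_{\mathbf K},$$
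*where $\|z\|_{\mathbf K}^2=z^T\mathbf Kz$. Then $\varepsilon\ge(kb)^{-Ck}$.*

*Proof.* Use the parameters of Theorem 2 with $2k$ rounds and $D=1$. Keep only the active coordinates, set $\lambda=0$ and $s=1$, and pad with isolated vertices. After the signs of the odd zones are changed, $\mathbf K$ is the identity plus a Laplacian. The derivation of (15) and its consequence still apply, now without inactive terms.

Here $\mathbf K\succeq\mathbf I$ and $\|g\|^2=2N$, so accuracy $\varepsilon\le\theta^{2r}/8$ implies (13). Stream Alice's edges before Bob's. The players simulate the algorithm by passing its memory $2k=r-1$ times. Lemma 3 and (11) then bound the success probability by $1/4$. ∎

In particular, with $n\operatorname{polylog}n$ bits of memory and $\log(1/\varepsilon)\le\operatorname{polylog}n$, such a solver needs $\Omega(\log(1/\varepsilon)/\log\log n)$ passes.

## V. Conclusion

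With one image-sized broadcast per round, the optimal relative error of decentralized straight-ray tomography is $k^{-\Theta(k/D)}$ in the range of Corollary 1. Each crossing of the network gains $\Theta(\log k)$ digits. The network enters the rate through its diameter, and the condition number does not enter at all.

These are worst-case statements about communication. The algorithm forwards selected raw records and performs dense linear algebra at the nodes, and we have not tested it in practice. The two constants in the exponent are far apart, and the grids required by the lower bound are much larger than those of current surveys. The hard instances use slab-shaped boxes and an adversarial assignment of stations to nodes. We leave open the sharp constant, the optimal rate in two dimensions or with a bounded number of stations, and the case of curved rays that have no short description.
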